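# Output Synchronization of Incrementally Output-feedback Passive Systems without Solution Boundedness: Growing Gains on Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and De Persis synchronized the outputs of identical incrementally output-feedback passive systems under three hypotheses: an undirected graph, known disturbance models, and a bounded closed-loop solution. This note removes all three at the price of an unbounded coupling gain. The storage function is any continuously differentiable one, the graph is any digraph with a spanning tree, and the input disturbances are bounded and measurable. A diffusive coupling with a common, suitably regular gain that outgrows every exponential then synchronizes the outputs along every solution. This growth rate is necessary for the class as a whole. For bounded-input bounded-state systems a polynomial gain suffices, and states and inputs remain bounded. We also show that the original adaptive controller can fail along unbounded solutions, but succeeds on every digraph with a spanning tree whenever the states of the systems and internal models are bounded.

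**Index Terms.** Output synchronization, incremental output-feedback passivity, directed graphs, disturbance rejection, unbounded solutions.

## I. Introduction

Incremental passivity allows one to prove synchronization from little information about the node dynamics. For incrementally output-feedback passive (iOFP) systems, static diffusive coupling works once it is strong enough to offset the shortage of passivity [1], [2]. Adaptive gains make it unnecessary to know this threshold [3], and internal models compensate for disturbances with known generators [4], [5]. Kim and De Persis [6, Theorem 1] combined the two mechanisms in a controller that measures only one weighted sum of relative outputs at each node. Their theorem assumes that the graph is undirected, that each node knows the exosystem of its disturbance, and that the closed-loop solution is bounded.

Other work relaxes these hypotheses for other classes of systems or for weaker objectives. Adaptive protocols on digraphs are available for linear agents [7], and diagonal adaptive gains are studied in [8]. The protocols of [9] handle arbitrary bounded disturbances on digraphs, for linear minimum-phase agents and a prescribed nonzero accuracy. Practical synchronization of heterogeneous nonlinear agents is obtained from passivity indices in [10] and from strong coupling in [11].

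Funnel coupling, whose gain is unbounded when the funnel shrinks to zero, gives asymptotic synchronization of heterogeneous agents on undirected graphs. The node-wise version [12] treats scalar agents. The edge-wise version [13] allows internal dynamics and unbounded solutions. It requires a normal form with a known input gain, separate measurement of each relative output, and the absence of finite escape times in an auxiliary system.

In this note, we solve the problem of [6] for the whole iOFP class, on every digraph with a spanning tree and for all bounded disturbances, with no assumption on the solutions. The controller is a diffusive coupling with a scheduled gain, and we determine exactly how fast a regular schedule must grow. The threshold is the same for the whole class, although the vector fields may grow arbitrarily fast at infinity. We also extend the theorem of [6] to digraphs without changing its controller, and show by an example that this controller does need a boundedness hypothesis.

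The first ingredient is structural: every iOFP system is forward complete and input-affine, and has a constant high-frequency gain. Restrictions of this kind were observed for nonlinear integrators in [14] and for constant metrics in [15]. The second ingredient replaces Barbalat's lemma, which is unavailable along unbounded solutions. We bound the total variation of the outputs and then compare each solution with its own time shifts. Both steps are modeled on the theory of monotone evolution equations [16], but here the storage function need not satisfy a triangle inequality.

The scheduled gain requires a common clock and, being unbounded, amplifies measurement noise. In the setting of [6], the gains of that paper stay bounded. Section III-C shows that this feature cannot be retained in the present generality by locally Lipschitz, time-invariant controllers of finite dimension.

*Notation:* A digraph $\mathcal G$ on $\mathcal N=\{1,\dots,N\}$ has weights $a_{ij}\ge0$, where $a_{ij}>0$ denotes an edge from $j$ to $i$. Its Laplacian is $L$. A *root* is a node with a directed path to every other node, and $\mathcal G$ is *rooted* if it has a root, that is, a spanning tree. The set of roots is $\mathcal R$, and $\mathcal F:=\mathcal N\setminus\mathcal R$. Vectors without a node index are stacked over $\mathcal N$, and the subscript $\mathcal R$ denotes stacking over $\mathcal R$. We write $\|\cdot\|$ for the Euclidean norm, $\Gamma^+$ for the pseudoinverse, and $s_+:=\max\{s,0\}$. Unless fixed explicitly, $c$ and $C$ are positive constants that may change from line to line.

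## II. Problem Formulation

The nodes of a rooted digraph carry the systems
$$\dot x_i=f(x_i,u_i,d_i),\qquad y_i=h(x_i),\qquad i\in\mathcal N,\tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i,d_i,y_i\in\mathbb R^q$. The map $f$ is locally Lipschitz and $h$ is $C^1$.

Following [6], we assume that (1) is iOFP. Thus there are $\sigma\in\mathbb R$, functions $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, and a $C^1$ function $\Phi$ with $\underline\alpha(\|x-x'\|)\le\Phi(x,x')\le\overline\alpha(\|x-x'\|)$ such that, for all arguments,
$$\begin{aligned}&\Phi_1(x,x')f(x,u,d)+\Phi_2(x,x')f(x',u',d')\\&\qquad\le\sigma\|h(x)-h(x')\|^2+(h(x)-h(x'))^\top(u+d-u'-d').\end{aligned}\tag{2}$$
Here $\Phi_1$ and $\Phi_2$ are the partial derivatives. After increasing $\sigma$ and symmetrizing $\Phi$, we may take $\sigma\ge0$ and $\Phi(x,x')=\Phi(x',x)$.

The disturbances $d_i$ are bounded and measurable, and neither a model nor a bound is known. Node $i$ measures only
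$$\rho_i=\sum_{j\in\mathcal N}a_{ij}(y_j-y_i).$$
These assumptions stand throughout. We say that the outputs *synchronize* if $y_i(t)-y_j(t)\to0$ for all $i,j$.

A root is necessary already for integrators. Without one, two disjoint groups of nodes receive no outside information, and a common offset within one group cannot be detected by either.

## III. Controller Design for Output Synchronization

We first collect some facts proved in the Appendix. By Lemma 1, system (1) is forward complete, and there are a continuous map $\psi$ and a constant matrix $\Gamma=\Gamma^\top\ge0$ such that
$$\dot y_i=\psi(x_i)+\Gamma(u_i+d_i),\qquad y_i-y_j\in\operatorname{im}\Gamma,\tag{3}$$
$$\|h(x)-h(x')\|^2\le2\|\Gamma\|\,\Phi(x,x').\tag{4}$$

Let $p$ satisfy $p^\top L=0$ and $\sum_ip_i=1$. It is positive on $\mathcal R$ and zero on $\mathcal F$. Put $\bar y:=\sum_ip_iy_i$ and $\tilde y_i:=y_i-\bar y$. By Lemma 2, there are weights $\mu_i>0$ such that, for every $y$ and every $z$ in the convex hull of $\{y_j:j\in\mathcal R\}$,
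$$\sum_ip_i\rho_i=0,\qquad\sum_ip_iy_i^\top\rho_i\le-c\|\tilde y_{\mathcal R}\|^2,\tag{5}$$
$$\sum_{i\in\mathcal F}\mu_i(y_i-z)^\top\rho_i\le-c\|\tilde y\|^2+C\|\tilde y_{\mathcal R}\|^2,\tag{6}$$
$$\sum_{i\in\mathcal N}\mu_i\tilde y_i^\top\rho_i\le-c\|\tilde y\|^2.\tag{7}$$
None of $\sigma,\Gamma,p,\mu$ is used by the controllers.

### A. Controllers with a scheduled gain

Call a $C^1$ function $\kappa:[0,\infty)\to[1,\infty)$ *admissible* if, for some $C_\kappa$,
$$0\le\dot\kappa\le C_\kappa\kappa^{3/2},\qquad\int_0^\infty\frac{dt}{\kappa(t)}<\infty.$$
Examples are $(1+t)^2$ and $e^{t^2}$.

**Theorem 1.** *Let $\kappa$ be admissible, and apply to (1) the control*
$$u_i=\kappa(t)\rho_i,\qquad i\in\mathcal N.\tag{8}$$

*i) Every solution exists on $[0,\infty)$, the differences $x_i-x_j$ are bounded, and $\int_0^\infty\kappa\|\tilde y\|^2dt<\infty$.*

*ii) The outputs synchronize along every solution, bounded or not, if*
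$$\lim_{t\to\infty}\frac{\log\kappa(t)}{t}=\infty.\tag{9}$$

*iii) If (9) fails, there is an iOFP system for which some solution does not synchronize, even on the undirected two-node graph without disturbances.*

*iv) Whether or not (9) holds, along every bounded solution $\|\tilde y(t)\|=O(1/\kappa(t))$ and the inputs are bounded.*

**Remark 1.** The single law $u_i=e^{t^2}\rho_i$ thus works for all iOFP systems, rooted digraphs, bounded disturbances and initial states. When the solutions are bounded, as assumed in [6], the law $u_i=(1+t)^2\rho_i$ suffices. Section IV gives an open-loop condition for this.

*Proof.* Part iii) is proved in Section III-C.

*Part i).* Take $V:=\sum_{i,j}\mu_ip_j\Phi(x_i,x_j)$. Since $\sum_jp_j\tilde y_j=0$ and $\sum_jp_j\rho_j=0$, (5) and (7) give
$$\sum_{i,j}\mu_ip_j(y_i-y_j)^\top(\rho_i-\rho_j)=\sum_i\mu_i\tilde y_i^\top\rho_i+\Big(\sum_i\mu_i\Big)\sum_jp_j\tilde y_j^\top\rho_j\le-c\|\tilde y\|^2.$$
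By (2) and Young's inequality,
$$\dot V\le(C-c\kappa)\|\tilde y\|^2+C\|\tilde y\|\le(C-c\kappa/2)\|\tilde y\|^2+C/\kappa.$$
By (4), $\|\tilde y\|^2\le CV$. Hence $V$ and $u$ are bounded on bounded time intervals, and the solution is complete by Lemma 1. Since $\kappa\to\infty$, eventually $\dot V\le-c\kappa\|\tilde y\|^2/4+C/\kappa$. Integration proves i).

*Part iv).* By (3), $W:=\sum_i\mu_i\tilde y_i^\top\Gamma^+\tilde y_i$ is comparable to $\|\tilde y\|^2$. Along a bounded solution, (3) and (5) give $\dot{\tilde y}_i=\kappa\Gamma\rho_i+O(1)$. Thus $\dot W\le-c\kappa W+C/\kappa$ by (7), and $Z:=\kappa^2W$ satisfies
$$\dot Z\le\kappa\big\{C-(c-2\dot\kappa/\kappa^2)Z\big\}.$$
As $\dot\kappa/\kappa^2\to0$, the function $Z$ is bounded, which proves iv).

*Part ii).* Fix a solution and a large time $T\ge1$, and set $\epsilon:=\kappa(T)^{-1/2}\le1$. The letter $E$ denotes quantities of the form $Ce^{CT}$. The constants depend on the solution, but not on $T$ or on the test functions and shifts used below.

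*Step 1 (size).* Let $x^*$ be the unforced solution with $x^*(0)=0$, and let $y^*:=h(x^*)$. By (2) and (4), $\Phi(x^*(t+1),x^*(t))\le Ce^{Ct}$. Summing output increments with (4) gives $\|y^*\|\le E$ on $[0,T]$.

By (2), (4) and (5), the function $V^*:=\sum_ip_i\Phi(x_i,x^*)$ obeys $\dot V^*\le C(1+V^*)$. Since $\tilde y$ is bounded by i) and (4), we obtain on $[0,T]$
$$V^*\le E,\qquad\|y_i\|\le E\quad(i\in\mathcal N).\tag{10}$$
Part i) and the Cauchy–Schwarz inequality give the first bound below. The second follows by integrating (2):
$$\int_0^T\|u_i\|\,dt\le E/\epsilon,\qquad\max_{[0,T]}\Phi(x_i,x^*)\le E/\epsilon\quad(i\in\mathcal N).\tag{11}$$

*Step 2 (variation).* Let $m$ be an integer with $0\le m<T$, and let $\ell:=\min\{1,T-m\}$. Take $\eta\in C_c^\infty((0,\ell);\mathbb R^q)$ with $\|\eta\|\le\delta$, where $\delta$ is given by Lemma 3. Let $\hat y$ be the output of the solution that starts at $x^*(m)$ and is driven by $u+d=\dot\eta/(m+1)$. That lemma gives
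$$\|\hat y\|\le E,\qquad\int_0^\ell\hat y^\top\dot\eta\,ds\le E.$$
Apply (2) to this solution and $x_i(m+\cdot)$. With $y_i,u_i,d_i$ evaluated at $m+s$,
$$\begin{aligned}\frac1{m+1}\int_0^\ell(y_i-\hat y)^\top\dot\eta\,ds\le{}&\Phi(x_i(m),x^*(m))\\&+\int_0^\ell\big\{\sigma\|y_i-\hat y\|^2+(y_i-\hat y)^\top(u_i+d_i)\big\}ds.\end{aligned}$$
By (10) and (11), the right side is at most $E/\epsilon$. Its $p$-weighted average is at most $E$, because $\sum_ip_i(y_i-\hat y)^\top u_i\le0$ by (5). Integration by parts therefore yields
$$-\int_0^\ell\dot y_i^\top\eta\,ds\le E/\epsilon,\qquad-\int_0^\ell\dot{\bar y}^\top\eta\,ds\le E.$$
Taking the supremum over $\eta$ and summing over $m$, we get
$$\int_0^T\|\dot y_i\|\,dt\le E/\epsilon,\qquad\int_0^T\|\dot{\bar y}\|\,dt\le E.\tag{12}$$

*Step 3 (time shifts).* Let $0<\tau\le\epsilon^2$. For any signal $z$, write $Dz(t):=z(t)-z(t-\tau)$ on $[\tau,T]$. Admissibility gives $0\le D\kappa\le C_\kappa\epsilon\kappa$. Hence $\kappa(t)\le2\kappa(t-\tau)$ on $[\tau,T]$ when $T$ is large. With $\varrho(t):=\|\tilde y(t)\|+\|\tilde y(t-\tau)\|$, part i) and (12) imply
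$$\int_\tau^T\kappa\varrho^2dt\le C,\qquad\int_\tau^T\|Dy_i\|\,dt\le E\epsilon,\qquad\int_\tau^T\|D\bar y\|\,dt\le E\epsilon^2.\tag{13}$$

For $\nu=p$ and for $\nu=\mu$, define
$$M_\nu(t):=\sum_i\nu_i\Phi(x_i(t),x_i(t-\tau)).$$
Then $M_\nu(\tau)\le C\tau$, because $\Phi$ is locally Lipschitz and $x$ is Lipschitz on $[0,1]$. Write
$$Dy_i=D\tilde y_i+D\bar y,\qquad Du_i=\kappa D\rho_i+(D\kappa)\rho_i(t-\tau).$$
Applying (5) or (7) to the vector $Dy$ gives $\sum_i\nu_i(D\tilde y_i)^\top D\rho_i\le0$. Hence, by (2) and (4),
$$\dot M_\nu\le CM_\nu+C\sum_i\|Dy_i\|+C\epsilon\kappa\varrho^2+(D\bar y)^\top\sum_i\nu_iDu_i.\tag{14}$$

For $\nu=p$ the last term vanishes, and Gronwall's inequality with (13) gives $M_p\le E\epsilon$. Then $\|D\bar y\|\le E\epsilon^{1/2}$ by (4). Together with the last bound in (13), this gives
$$\int_\tau^T\kappa\|D\bar y\|^2dt\le E\epsilon^{1/2}.$$
For $\nu=\mu$, use $\|Du_i\|\le C\kappa\varrho$. By the Cauchy–Schwarz inequality, the last term of (14) has $\mathcal L_1$ norm at most $E\epsilon^{1/4}$. Therefore $M_\mu(T)\le E\epsilon^{1/4}$, and (4) gives
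$$\|\tilde y(T)\|^2\le2\|\tilde y(T-\tau)\|^2+E\epsilon^{1/4}.$$
Averaging over $\tau\in(0,\epsilon^2]$ and using $\kappa(T)\le2\kappa(T-\tau)$, we arrive at
$$\|\tilde y(T)\|^2\le4\int_{T-1}^\infty\kappa\|\tilde y\|^2dt+Ce^{CT}\kappa(T)^{-1/8}.$$
The first term tends to zero by i), and the second by (9). ∎

### B. Controllers with adaptive gains

We turn to the controller of [6],
$$\dot\xi_i=s_i(\xi_i)-R_i^\top\rho_i,\qquad\dot k_i=\gamma_i\|\rho_i\|^2,\qquad u_i=-R_i\xi_i+k_i\rho_i,\tag{15}$$
where $\gamma_i>0$ and $s_i$ is continuous. In [6], the pair $(s_i,R_i)$ is a copy of the exosystem that generates $d_i$. Here it need not be related to $d_i$.

**Theorem 2.** *Apply (15) to (1) on a rooted digraph.*

*i) For any bounded disturbances, the outputs synchronize along every maximal solution for which $x$ and $\xi$ are bounded. The gains $k_i$ need not be bounded.*

*ii) Suppose that the internal models are omitted, so that $u_i=k_i\rho_i$, and that $d\in\mathcal L_2\cap\mathcal L_\infty$. Then every solution exists on $[0,\infty)$, the signals $k$, $u$ and $x_i-x_j$ are bounded, and $\tilde y\in\mathcal L_2$.*

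**Remark 2.** Part i) contains the statement of [6, Theorem 1]. The proof weights each node by the reciprocal of its gain, a device used for linear agents in [9].

*Proof.* For $k_\star\ge1$, let $\hat k_i:=\max\{k_i,k_\star\}$ and $e_i:=(k_i-\hat k_i)\rho_i$. On the maximal interval of existence,
$$\int\|e_i\|^2dt=\gamma_i^{-1}\int(k_\star-k_i)_+^2\,\dot k_i\,dt<\infty.$$
The weights $\theta_i:=p_i/\hat k_i$ and $\mu_i/\hat k_i$ are nonincreasing, and $S:=\sum_i\theta_i\le1/k_\star$. The constants $c,C$ below do not depend on $k_\star$.

*Part i).* Since $\dot k$ is bounded, the solution is complete. By (3), it suffices to treat the component of the outputs along a unit eigenvector of $\Gamma$ with eigenvalue $\lambda>0$. Denote these scalar components again by $y_i$ and $\rho_i$. Then
$$\dot y_i=\lambda\hat k_i\rho_i+\beta_i,\qquad|\beta_i|\le C(1+\|e\|).$$
Let $z:=S^{-1}\sum_i\theta_iy_i$. By (5) and $|\dot\theta_i|\le C\theta_i$,
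$$|\dot z|=S^{-1}\Big|\sum_i\big\{\theta_i\beta_i+\dot\theta_i(y_i-z)\big\}\Big|\le C(1+\|e\|).$$
The functions $U_1:=\sum_i\theta_iy_i^2$ and $U_2:=\sum_{i\in\mathcal F}(\mu_i/\hat k_i)(y_i-z)^2$ take values in $[0,C/k_\star]$. By (5) and (6),
$$\begin{aligned}\dot U_1&\le-c\|\tilde y_{\mathcal R}\|^2+C(1+\|e\|)/k_\star,\\\dot U_2&\le-c\|\tilde y\|^2+C\|\tilde y_{\mathcal R}\|^2+C(1+\|e\|)/k_\star.\end{aligned}$$
Integration gives $\limsup_{t\to\infty}\int_{t-1}^t\|\tilde y\|^2ds\le C/k_\star$. As $k_\star$ is arbitrary, these integrals tend to zero.

Now fix $k_\star$, so that $e$ and $\beta$ are bounded. We have $\rho_i\le0$ at a node with maximal output and $\rho_i\ge0$ at a node with minimal output. Hence the spread $\Delta:=\max_iy_i-\min_iy_i$ satisfies $\dot\Delta\le K$ almost everywhere, for some $K$. Thus $\Delta(s)\ge\Delta(t)-K(t-s)$ for $s\le t$, and $\int_{t-1}^t\Delta^2ds\to0$ forces $\Delta(t)\to0$.

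*Part ii).* Now $u_i+d_i=\hat k_i\rho_i+b_i$ with $b:=e+d\in\mathcal L_2$. Let $V_1:=\frac12\sum_{i,j}\theta_i\theta_j\Phi(x_i,x_j)$. By (5),
$$\tfrac12\sum_{i,j}\theta_i\theta_j(y_i-y_j)^\top(\hat k_i\rho_i-\hat k_j\rho_j)=S\sum_ip_iy_i^\top\rho_i.$$
Consequently,
$$\dot V_1\le-(c-C/k_\star)S\|\tilde y_{\mathcal R}\|^2+C\|b\|^2.$$
For large $k_\star$, it follows that $V_1$ is bounded and $S\|\tilde y_{\mathcal R}\|^2$ is integrable. A root receives edges only from roots, so $\dot k_i/\hat k_i\le CS\|\tilde y_{\mathcal R}\|^2$ for $i\in\mathcal R$. The root gains are therefore bounded. Hence the differences of root states are bounded, and $\tilde y_{\mathcal R},u_{\mathcal R}\in\mathcal L_2$.

Fix a root $o$ and let $V_2:=\sum_{i\in\mathcal F}(\mu_i/\hat k_i)\Phi(x_i,x_o)$. By (6) with $z=y_o$,
$$\dot V_2\le-(c-C/k_\star)\|\tilde y\|^2+C\big(\|\tilde y_{\mathcal R}\|^2+\|b\|^2+\|u_o+d_o\|^2\big).$$
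For large $k_\star$, this shows that $V_2$ is bounded and $\tilde y\in\mathcal L_2$. So $k$ is bounded, and then so are all state differences. Finally, $u$ is bounded by (4), and Lemma 1 gives completeness. ∎

### C. More on the growth of the gains

The next result explains condition (9). It applies to every controller, including centralized ones.

**Proposition 1.** *For every $c_0>0$ there is an iOFP system with $n=3$, $q=2$ and $\Phi=\frac12\|x-x'\|^2$ that has the following property. For every $M>0$, there are two initial states at distance $2$ from which no inputs with $\|u_i(t)\|\le Me^{c_0t}$ synchronize the outputs of two undisturbed copies.*

*Proof of Proposition 1 and Theorem 1 iii).* We construct a system whose hidden state appears in the output during ever shorter half-turns.

*Step 1 (the system).* Let $\lambda:=32c_0$, and choose $P_1\ge1$ and $P_{m+1}\ge4P_m$. Fix a smooth nondecreasing function $\vartheta_0$ that equals $0$ on $(-\infty,0]$ and $\pi$ on $[1,\infty)$. With $\langle r\rangle:=(1+r^2)^{1/2}$, put
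$$\vartheta(r):=\sum_m\vartheta_0\Big(\frac{r-P_m}{P_m^{7/8}}\Big),\qquad\omega(r):=\lambda r\vartheta'(r),\qquad b(r):=\langle r\rangle^{-1/2}.$$
Both $\vartheta'$ and $\sin\vartheta$ vanish outside the intervals $I_m:=[P_m,P_m+P_m^{7/8}]$. Moreover,
$$|\vartheta'|\le C\langle r\rangle^{-7/8},\qquad|\omega'|+|b'|\le C\langle r\rangle^{-3/4}.$$

The state is $x=[r;\zeta]\in\mathbb R\times\mathbb R^2$. Let $J$ be the counterclockwise rotation by $\pi/2$, and set $\mathbf e:=[1;0]$, $\chi:=(\|\zeta\|^2-r)_+$ and $[v_1;v_2]:=u+d$. Define
$$\begin{aligned}\dot r&=\lambda r+3\chi^2+v_1,\\\dot\zeta&=\omega(r)J\zeta-(b(r)+6\chi^2)\zeta+\mathbf ev_2,\qquad y=[r;\mathbf e^\top\zeta].\end{aligned}\tag{16}$$
The terms containing $\chi$ form $-\nabla\chi^3$, and the Hessian of $\chi^3$ is at least $6\chi^2\operatorname{diag}(0,1,1)$. Hence the quadratic form of the Jacobian of the drift, evaluated at $[\hat r;\hat\zeta]$, is at most
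$$\lambda\hat r^2+C\langle r\rangle^{-3/4}\|\zeta\|\,\|\hat\zeta\|\,|\hat r|-(b+6\chi^2)\|\hat\zeta\|^2.$$
Since $\|\zeta\|^2\le2\langle r\rangle+\chi^2$, we have $\langle r\rangle^{-3/2}\|\zeta\|^2\le2b+\chi^2$. By Young's inequality, the form is at most $\sigma\hat r^2$ for a constant $\sigma$. Integration along segments gives (2).

*Step 2 (an almost conserved quantity).* Let $d=0$, $r(0)=r^0\ge2$ and $\|\zeta(0)\|=1$. Call a solution *escaping* if

- $\|\zeta\|^2\le r$ and $\dot r\ge\lambda r/2$ throughout, and
- $\|u\|,\|\zeta\|\le r^{1/16}$ whenever $r\in\bigcup_mI_m$.

Let $\mathbf n(r):=[-\sin\vartheta(r);\cos\vartheta(r)]$ and $\Lambda:=\mathbf n(r)^\top\zeta$. Since $\mathbf n'=\vartheta'J\mathbf n$, along an escaping solution
$$\dot\Lambda=-b\Lambda+v_1\vartheta'(J\mathbf n)^\top\zeta-v_2\sin\vartheta.$$
Here $\int_0^\infty b\,dt\le C(r^0)^{-1/2}$. The last two terms vanish outside the intervals $I_m$ and are bounded by $CP_m^{1/16}$ on $I_m$. The time spent in $I_m$ is at most $2P_m^{-1/8}/\lambda$, and only intervals with $2P_m\ge r^0$ are visited. Therefore
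$$\sup_{t\ge0}|\Lambda(t)-\Lambda(0)|\le C(r^0)^{-1/16}.$$

Start two copies at $[r^0;\pm\mathbf n(r^0)]$ with $r^0$ large, and suppose that both are escaping. Then $\Lambda_1-\Lambda_2\ge1$ for all $t$. There are arbitrarily late times at which $\mathbf n(r_1)=\pm\mathbf e$, and at these times
$$1\le|\mathbf e^\top(\zeta_1-\zeta_2)|+\|\zeta_2\|\,|\vartheta(r_1)-\vartheta(r_2)|.$$
If the outputs synchronized, the first term would tend to zero. The second would eventually be at most $Cr_2^{1/2-7/8}$, which also tends to zero. So they do not synchronize.

*Step 3 (Proposition 1).* If $\|u\|\le Me^{c_0t}$ and $r^0$ is large, then (16) gives
$$\|\zeta\|\le(1+M/c_0)e^{c_0t},\qquad r\ge r^0e^{\lambda t}/2.$$
Hence, once $r^0$ is large enough in terms of $M$ and $c_0$, both solutions are escaping for all such inputs.

*Step 4 (Theorem 1 iii)).* If (9) fails, there are $c_0>0$ and $t_m\to\infty$ with $\kappa(t_m)\le e^{c_0t_m}$. After passing to a subsequence, we can take $P_m:=e^{\lambda t_m}$. Apply (8) with $a_{12}=a_{21}=1$. By symmetry, $r_1=r_2$ and $\zeta_2=-\zeta_1$. It follows that $\|\zeta_i\|\le1$ and $r_i=r^0e^{\lambda t}$.

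If $r_i\in I_m$, then $t\le t_m$ because $r^0\ge2$. Thus $\|u_i\|\le2\kappa(t_m)\le2r_i^{1/32}$, and both solutions are escaping for large $r^0$. ∎

On the undirected two-node graph with $d=0$, the Lyapunov function in the proof of [6, Theorem 1] bounds the inputs of that controller, applied to (16), in terms of $\|x_1(0)-x_2(0)\|$ and the initial controller state. By Proposition 1, that theorem therefore becomes false if its boundedness hypothesis is deleted.

Digraphs present a second obstruction, even for stable scalar systems. It is a form of the internal model principle.

**Proposition 2.** *Let $\dot y_i=-y_i+u_i+d_i$ for $i=1,2$, with $a_{21}=1$, $a_{12}=0$ and $d_2=0$. Let $u_1$ be any fixed signal, since node 1 measures nothing. Let node 2 use*
$$\dot\xi=F(\xi,\rho_2),\qquad u_2=H(\xi,\rho_2),\qquad\xi\in\mathbb R^\nu,$$
*with $F$ and $H$ locally Lipschitz, and fix the initial states. Then for some trigonometric polynomial $d_1$ of degree at most $\nu$, either $\xi$ is unbounded or the outputs do not synchronize.*

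*Proof.* Suppose not, and let $(\xi^d,\rho^d)$ be the pair $(\xi,\rho_2)$ obtained for $d_1=d$. Then
$$\tfrac{d}{dt}(\rho^d-\rho^0)=-(\rho^d-\rho^0)+d-H(\xi^d,\rho^d)+H(\xi^0,\rho^0).$$
Shift time by $2\pi m$, integrate, and let $m\to\infty$ along a subsequence on which $\xi^d(2\pi m)\to a$ and $\xi^0(2\pi m)\to a'$. With $\varphi_t$ the flow of $F(\cdot,0)$, we obtain
$$d(t)=H(\varphi_t(a),0)-H(\varphi_t(a'),0),\qquad0\le t\le2\pi.$$
The Fourier coefficients of order at most $\nu$ of the right side are locally Lipschitz in $(a,a')$. They would map an open subset of $\mathbb R^{2\nu}$ onto $\mathbb R^{2\nu+1}$. This is impossible, because the image of such a map has measure zero. ∎

## IV. Solution Boundedness

Call (1) *bounded-input bounded-state* (BIBS) if its solutions are bounded whenever $u_i$ and $d_i$ are. In [6, Proposition 3], closed-loop boundedness is derived from input-to-state stability relative to a compact set together with a globally Lipschitz output map. The weaker BIBS property is enough here.

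**Proposition 3.** *Let (1) be BIBS.*

*i) Under (8) with any admissible $\kappa$, all states and inputs are bounded, and $\|\tilde y(t)\|=O(1/\kappa(t))$.*

*ii) In the setting of Theorem 2 ii), all states, gains and inputs are bounded, and the outputs synchronize.*

*Proof.* Part ii) follows by combining the two parts of Theorem 2 with the BIBS property.

For i), the inputs are not yet known to be bounded. We therefore introduce, for the analysis only, a further copy $x_0$ of (1) with
$$u_0=(\sigma+1)(\bar y-y_0),\qquad d_0=\sum_ip_id_i.$$
By (2) and (5), the function $V_0:=\sum_ip_i\Phi(x_i,x_0)$ satisfies
$$\dot V_0\le\sigma\sum_ip_i\|\tilde y_i\|^2+\sum_ip_i\tilde y_i^\top d_i-\|\bar y-y_0\|^2.$$
Theorem 1 i) and $1/\kappa\in\mathcal L_1$ give $\tilde y\in\mathcal L_1\cap\mathcal L_2$, so $V_0$ is bounded. Thus $x_0$ exists for all time and stays within a bounded distance of every $x_i$. By (4), $u_0$ is bounded. The BIBS property now bounds $x_0$, and hence every $x_i$. Theorem 1 iv) completes the proof. ∎

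The Van der Pol oscillators and Chua's circuits considered in [6] are iOFP and input-to-state stable relative to a compact set [6, Proposition 4], and hence BIBS. On any rooted digraph and under any bounded disturbances, the control $u_i=(1+t)^2\rho_i$ therefore synchronizes their outputs with error $O(t^{-2})$ and with bounded states and inputs.

## V. Conclusion

For identical iOFP systems on a rooted digraph with bounded disturbances, an admissible scheduled gain guarantees output synchronization throughout the class exactly when it outgrows every exponential. For BIBS systems a polynomial gain suffices. The adaptive controller of [6] also works on rooted digraphs when the states of the systems and internal models are bounded, and it can fail otherwise. We have not treated measurement noise, switching graphs, or whether bounded gains suffice on strongly connected digraphs with known exosystems.

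## Appendix

**Lemma 1.** *For an iOFP system there are locally Lipschitz maps $f_0,g$ and a constant matrix $\Gamma=\Gamma^\top\ge0$ such that*
$$f(x,u,d)=f_0(x)+g(x)(u+d),\qquad\frac{\partial h}{\partial x}(x)g(x)=\Gamma.$$
*Moreover, (3) and (4) hold with $\psi:=\frac{\partial h}{\partial x}f_0$, and solutions exist on $[0,\infty)$ for all locally bounded measurable inputs.*

*Proof.* Write $\Delta:=h(x)-h(x')$.

*(A dense set of regular points).* Consider the closed convex cones
$$\mathcal C(x):=\{e\in\mathbb R^n:\Phi_1(x,x')e\le0\text{ for all }x'\}.$$
The map $\mathcal C$ has a closed graph. Hence, for each facet $K$ of the cube $[-1,1]^n$, the set $\{x:\mathcal C(x)\cap K\ne\emptyset\}$ is closed.

Suppose that this set had an interior point $x^\circ$. A differential inclusion whose right side is upper semicontinuous with nonempty compact convex values has local solutions [17, Chapter 2]. So $\dot x\in\mathcal C(x)\cap K$ would have a solution starting at $x^\circ$. One of its coordinates would move at unit speed, while $\Phi(x(t),x^\circ)$ would be nonincreasing from zero. This is a contradiction.

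Therefore $\Omega:=\{x:\mathcal C(x)=\{0\}\}$ is open and dense. We also have:

(∗) If $x_m\to x\in\Omega$ and $\limsup_m\Phi_1(x_m,x')e_m<\infty$ for each $x'$, then $(e_m)$ is bounded.

Indeed, otherwise a subsequence of $e_m/\|e_m\|$ would converge to a unit vector in $\mathcal C(x)$.

*(Construction of $g$).* Let $x\in\Omega$ and $v\in\mathbb R^q$. Use (2) with $(u,d,u',d')=(mv,0,0,0)$ and divide by $m$. By (∗), the sequence $f(x,mv,0)/m$ has a cluster point $e_v$, and $\Phi_1(x,x')e_v\le\Delta^\top v$ for all $x'$. Then $e_v+e_{-v}\in\mathcal C(x)=\{0\}$, so equality holds. Taking for $v$ the standard basis vectors, we obtain a matrix $g(x)$ with
$$\Phi_1(x,x')g(x)=\Delta^\top\quad\text{for all }x'.\tag{17}$$
It is unique because $\mathcal C(x)=\{0\}$. Uniqueness and (∗) show that $g$ is continuous on $\Omega$.

*(Affinity).* Fix $x^\circ\in\Omega$, and let $M>0$ bound $\|\frac{\partial h}{\partial x}g\|$ near $x^\circ$. For $x,x'$ sufficiently close to $x^\circ$ with $\Delta\ne0$, follow an integral curve of $-g(\cdot)\Delta/\|\Delta\|$ from $x$ for the time $s=\|\Delta\|/M$. By (17),
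$$0\le\Phi(x,x')-\|\Delta\|s+Ms^2/2,$$
that is, $\|\Delta\|^2\le2M\Phi(x,x')$.

Fix $(u,d)$, and put $f_0:=f(\cdot,0,0)$ and $f_1:=f(\cdot,u,d)-g(\cdot)(u+d)$. By (2) and (17), near $x^\circ$,
$$\Phi_1(x,x')f_1(x)+\Phi_2(x,x')f_0(x')\le2M\sigma\Phi(x,x').$$
By Gronwall's inequality, integral curves of the continuous fields $f_1$ and $f_0$ from $x^\circ$ coincide for small positive times. So $f_1(x^\circ)=f_0(x^\circ)$.

On $\Omega$ we thus have $g(x)v=f(x,v,0)-f_0(x)$. Applied to the basis vectors, this formula extends $g$ to a locally Lipschitz map on $\mathbb R^n$. The affine representation and (17) extend by density.

*(Constancy of $\Gamma$).* Let $\Gamma(x):=\frac{\partial h}{\partial x}(x)g(x)$. Let $\gamma$ and $\gamma'$ be the integral curves of $gv$ and $gv'$ from $x$ and $x'$. By (17) and the symmetry of $\Phi$, the function $\phi(s,t):=\Phi(\gamma(s),\gamma'(t))$ satisfies
$$\partial_s\phi=v^\top\big(h(\gamma(s))-h(\gamma'(t))\big),\qquad\partial_t\phi=v'^\top\big(h(\gamma'(t))-h(\gamma(s))\big).$$
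Hence $\phi$ is $C^2$. Equality of its mixed derivatives gives $\Gamma(x')=\Gamma(x)^\top$ for all $x,x'$, so $\Gamma$ is constant and symmetric. It follows that
$$\Phi(\gamma(s),x')=\Phi(x,x')+sv^\top\Delta+\tfrac12s^2v^\top\Gamma v.$$
By the lower bound on $\Phi$, the curve $\gamma$ exists for all real $s$, and this polynomial is nonnegative. Therefore $\Gamma\ge0$ and $(v^\top\Delta)^2\le2\Phi(x,x')\,v^\top\Gamma v$ for all $v$. This proves (3) and (4).

*(Completeness).* For two solutions with net inputs $v=u+d$ and $v'=u'+d'$, (2) and (4) give
$$\Phi(x(t),x'(t))^{1/2}\le e^{Ct}\Big(\Phi(x(0),x'(0))^{1/2}+C\int_0^t\|v-v'\|\,ds\Big).\tag{18}$$
If an unforced solution escaped at a finite time $T$, then (18) applied to $x(\cdot+T/2)$ and $x(\cdot)$ would bound it on $[T/2,T)$. So unforced solutions are complete. Comparing any other solution with an unforced one finishes the proof. ∎

**Lemma 2.** *For a rooted digraph there are $\mu_i>0$ such that (5)–(7) hold.*

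*Proof.* The roots form a strongly connected component that receives no edges from $\mathcal F$. From $p^\top L=0$ we get $\sum_ip_i\rho_i=0$ and
$$\sum_ip_iy_i^\top\rho_i=-\tfrac12\sum_{i,j}p_ia_{ij}\|y_i-y_j\|^2,$$
which proves (5).

Every node of $\mathcal F$ is reachable from $\mathcal R$, so the principal submatrix $L_{\mathcal F}$ is a nonsingular M-matrix. Such a matrix admits a positive diagonal $Q=\operatorname{diag}(\mu_i)_{i\in\mathcal F}$ with $QL_{\mathcal F}+L_{\mathcal F}^\top Q>0$ [18, Chapter 6]. Let $w$ stack the vectors $y_i-z$ for $i\in\mathcal F$. Since $\|y_j-z\|\le2\|\tilde y_{\mathcal R}\|$ for $j\in\mathcal R$, the left side of (6) is at most $-c\|w\|^2+C\|w\|\|\tilde y_{\mathcal R}\|$. As $\|\tilde y\|^2\le2\|w\|^2+C\|\tilde y_{\mathcal R}\|^2$, Young's inequality gives (6).

Finally, set $\mu_i:=Mp_i$ for $i\in\mathcal R$, with $M$ large. Adding $M$ times the inequality in (5) to (6) with $z=\bar y$ gives (7). ∎

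**Lemma 3.** *Let $x^*$ be the unforced solution with $x^*(0)=0$. There are $\delta\in(0,1]$ and $C>0$ with the following property. For every integer $m\ge0$ and every $\eta\in C_c^\infty((0,1);\mathbb R^q)$ with $\|\eta\|\le\delta$, the output $\hat y$ of the solution that starts at $x^*(m)$ with net input $\dot\eta/(m+1)$ satisfies*
$$\max_{[0,1]}\|\hat y\|\le Ce^{Cm},\qquad\int_0^1\hat y^\top\dot\eta\,ds\le Ce^{Cm}.$$

*Proof.* *(The case $m=0$).* Let $z$ be the solution in question, and let $e:=h(z)-h(x^*)$. As long as $\|z-x^*\|\le1$, (3) and integration by parts give
$$\int_0^te^\top\dot\eta\,ds=e(t)^\top\eta(t)-\tfrac12\eta(t)^\top\Gamma\eta(t)-\int_0^t(\psi(z)-\psi(x^*))^\top\eta\,ds\le C\delta.$$
By (2), (4) and Gronwall's inequality, $\Phi(z,x^*)\le C\delta$ on the same interval, with $C$ independent of $\eta$ and $\delta$. Choose $\delta$ so that $C\delta<\underline\alpha(1)$. Then $\|z-x^*\|<1$ on all of $[0,1]$. Thus $\|h(z)\|\le C$, and
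$$\int_0^1h(z)^\top\dot\eta\,ds=-\int_0^1\psi(z)^\top\eta\,ds\le C.$$

*(The general case).* For $l=0,\dots,m$, let $Y_l$ be the output of the solution that starts at $x^*(l)$ with net input $(1-\frac l{m+1})\dot\eta$. Then $Y_0=h(z)$ and $Y_m=\hat y$.

By (18), $\Phi(x^*(j+1),x^*(j))\le Ce^{Cj}$. By (18) and (4), solutions from $x^*(j)$ and $x^*(j+1)$ with a common input therefore have outputs within $Ce^{Cj}$ of each other on $[0,1]$. Apply the case $m=0$ to $(1-\frac l{m+1})\eta$ and sum over $j<l$. This gives $\|Y_l\|\le Ce^{Cm}$ for all $l$.

The inputs that produce $Y_{l+1}$ and $Y_l$ differ by $-\dot\eta/(m+1)$. Hence (2) gives
$$\frac1{m+1}\int_0^1(Y_{l+1}-Y_l)^\top\dot\eta\,ds\le\Phi(x^*(l+1),x^*(l))+\sigma\int_0^1\|Y_{l+1}-Y_l\|^2ds\le Ce^{Cm}.$$
Summing over $l<m$ and adding the bound for $Y_0$ completes the proof. ∎
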